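# Fixed Random Weights Leave Nothing to Align

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that share some fixed random weights can often be merged without first aligning their neurons. We ask whether alignment could still improve such a pair, and answer this question for samples from a Bayesian posterior. When a fixed Gaussian offset is added to the weights, we prove that the identity is an asymptotically optimal weight matching, for every architecture, dataset and loss. In an MLP of width $d$, the total offset variance per neuron need only grow faster than $\log d$, and this order is necessary. For the masked $\mathbf W$-Asymmetric networks of Lim et al., the same logarithmic order governs well-specified models, while misspecified models can stay unaligned with nearly linearly many fixed weights per neuron. Our main theorem holds for arbitrary probability measures. Its simplest case shows that a random linear field alone enforces Talagrand's positivity principle, which answers a question raised by Panchenko in 2007.

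## 1 Introduction

Two networks that have learned the same features usually store them in different neurons. Merging methods therefore begin by searching for a parameter symmetry that brings one network close to the other [1, 6].

Lim et al. [8] avoid this search by fixing a random subset of the weights to shared random constants. Their $\mathbf W$-Asymmetric networks interpolate well without alignment and perform well as Bayesian models. Their theory rules out automorphisms of the computation graph. However, a posterior with no exact symmetry can still spread its mass over many relabelled copies of one solution. This suggests a quantitative question: *once the fixed weights are in place, how much closer could the best alignment bring two independent samples?*

We study two ways of using fixed weights:

1. **Offset networks** add a small fixed Gaussian matrix to each trainable matrix.
2. **$\mathbf W$-Asymmetric networks** replace $n_{\rm fix}$ entries of each row by fixed Gaussian values.

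For offset networks, the gain from alignment vanishes for every posterior once the offset exceeds a threshold set by the logarithm of the number of symmetries (Theorem 1). The two samples may lie in unrelated basins, or share only some of their features. The offset can also be negligible next to the trainable weights, which lets us transfer linear mode connectivity from aligned standard networks to unaligned offset networks (Corollary 1).

For $\mathbf W$-Asymmetric networks, we prove the analogous result when the model is well specified (Theorem 2). Finally, we show that both thresholds have the right order, and that well-specification cannot be dropped for masking (Proposition 1).

## 2 Background and Definitions

Let $\theta\in\mathbb R^p$ collect the weights used in the forward pass. Width-dependent factors are absorbed into the architecture, so the prior is $\mathcal N(0,I)$. A negative log-likelihood $L$ that is bounded below gives the *standard posterior*

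$$\mu(d\theta)\propto e^{-L(\theta)-\|\theta\|^2/2}\,d\theta .$$

Throughout, $G$ is a finite set of $p\times p$ matrices of operator norm at most one, with $I\in G$. The *alignment gain* of a pair is

$$\Delta_G(\theta,\theta')=\max_{g\in G}\langle g\theta,\theta'\rangle-\langle\theta,\theta'\rangle\ \ge 0 .$$

For instance, if $G$ is the group of hidden neuron permutations, the maximum is the weight matching problem of Git Re-Basin [1], solved exactly. In that case

$$\|\theta-\theta'\|^2=\min_{g\in G}\|g\theta-\theta'\|^2+2\Delta_G(\theta,\theta').$$

Squared norms are of order $p$, so alignment is redundant when $\Delta_G=o(p)$. Our running example is an MLP whose layers are $d\times d$, with $n$ rows in total. Then $p=nd$ and $\log|G|\le n\log d$, at any depth.

## 3 Related Work

**Breaking symmetries with fixed weights.** Masking was studied by Lim et al. [8] and, for Bayesian networks, by Rochussen [13]. The additive construction is the *syre* method of Ziyin, Xu and Chuang [15], who prove that it removes reflection symmetries of the regularized loss. Closest to our question, Bürgin et al. [3] show that structural asymmetry need not identify neurons. They give conditions for unaligned merging by analyzing the norm cost of reassigning features within a layer. We instead control the distribution of solutions of a whole network, with no assumption on its features or inputs.

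**Positivity of overlaps.** Talagrand's positivity principle [14, 10] states that a suitable random perturbation of any measure on the sphere makes the inner product of two samples essentially nonnegative. That perturbation contains Gaussian polynomials of every degree. Similar perturbations make overlap matrices of fixed size positive semidefinite [11]. Panchenko [10, General remark (i)] asked whether the linear term alone suffices. Positivity in an external field is known for mixed $p$-spin models under suitable conditions [4], and [16] uses a random field to exclude overlaps that fluctuate only in sign. To our knowledge, the question for general measures was open. It is the case $G=\{\pm I\}$ of Theorem 1.

**Pinning and localization.** The proof of Theorem 2 adapts the pinning lemma of Montanari [9] and Raghavendra and Tan [12] to exponentially many alignments. The proof of Theorem 1 uses Föllmer's drift (see [7]). Approximating a measure by translated Gaussians when this drift is nearly constant is an idea from Eldan [5]. The new step is to propagate an alignment inequality along a resampling Markov chain (Lemma 2).

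## 4 Alignment of Asymmetric Networks

### 4.1 Additive Approach (Offset Networks)

An offset network uses $\theta=\mathbf W+\mathbf F$, where $\mathbf W$ has the standard prior and $\mathbf F\sim\mathcal N(0,\kappa^2I)$ is drawn once, independently of the data. Each layer can be viewed as a $\mathbf W$-Asymmetric layer that reads every input twice and has one copy of each edge fixed. The posterior of $\theta$ is

$$\mu_{\mathbf F}(d\theta)=e^{\langle \mathbf F,\theta\rangle-\Phi(\mathbf F)}\mu(d\theta),\qquad \Phi(h)=\log\int e^{\langle h,\theta\rangle}\mu(d\theta).$$

We prove the following in Appendix A.1.

**Theorem 1.** *Let $\mu$ be any probability measure on $\mathbb R^p$ for which $\Phi$ is finite. Given $\mathbf F\sim\mathcal N(0,\kappa^2I)$, draw $\theta,\theta'$ independently from $\mu_{\mathbf F}$. For every $R>0$ with $\kappa^2R^2>\log(2|G|)$,*

$$\mathbb E\Big[\Delta_G(\theta,\theta')\,\mathbf 1\{\|\theta\|,\|\theta'\|\le R\}\Big]\le 28\,R^2\left(\log\frac{\kappa^2R^2}{\log(2|G|)}\right)^{-1/10}.$$

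The measure need not be $G$-invariant, and the bound does not involve the dimension. For the MLP, with $R^2$ of order $p$, the bound is $o(p)$ as soon as

$$\kappa^2 d\gg\log d .$$

The trainable weights of a neuron have total prior variance $d$. Thus the fixed weights can carry a vanishing share of the variance.

### 4.2 Masking Approach ($\mathbf W$-Asymmetric Networks)

Now arrange the weights in $n$ rows of length $d$. In each row, fix $n_{\rm fix}=k$ uniformly chosen entries to independent $\mathcal N(0,\kappa^2)$ values. The posterior is $\mu$ conditioned on those entries.

We call the model *well specified* if $\kappa=1$ and the data $\mathcal D$ are generated by a network drawn from this same $\mathbf W$-Asymmetric prior. The law of $\mathcal D$ given the weights is arbitrary. Write $\mathbb E_k$ for expectation over the mask, fixed values, data, and two independent posterior samples. Appendix A.2 proves the following.

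**Theorem 2.** *Let $\lambda=\max(1,\frac1n\log|G|)$. In a well-specified model, for every integer $K$ with $3\lambda\le K\le d$,*

$$\frac1K\sum_{k=1}^K\mathbb E_k\,\Delta_G(\theta,\theta')\le 8p\,(\lambda/K)^{1/4}\sqrt{\log(K/\lambda)} .$$

For the MLP, alignment is therefore redundant for most values $n_{\rm fix}\le K$ once $K\gg\log d$.

### 4.3 Lower Bounds

Appendix A.3 gives three examples that mark the limits of these theorems.

**Proposition 1.** *Let $d\ge32$ be a power of two, let $p=d^2$, and let $G$ permute the rows of a $d\times d$ matrix. Asymptotics are as $d\to\infty$.*

1. *There is a $G$-invariant $\mu$ on the sphere of radius $\sqrt p$ such that, for every $\kappa$, offset samples satisfy $\mathbb E\Delta_G\ge\frac p8\min\big(1,\sqrt{\log d/(\kappa^2d)}\big)$.*
2. *There is a well-specified model in which $\mathbb E_k\Delta_G\ge(\frac1{2\pi}-o(1))p$ for all $k\le\frac14\log_2d$.*
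3. *If $(1+\kappa^2)k=o(d)$, there is a $G$-invariant loss, independent of the mask and fixed values, whose $\mathbf W$-Asymmetric posterior has $\mathbb E\Delta_G\ge(\frac14-o(1))p$.*

In the third example, every relabelling of a solution fits the fixed entries equally well, so masking selects none of them. Theorem 1 shows that offsets cannot fail in this way.

## 5 Consequences

Both corollaries below are proved in Appendix A.4.

### 5.1 Linear Mode Connectivity

**Background.** The barrier $\mathrm{Bar}(\theta,\theta')$ is the largest amount by which the test loss on the segment between $\theta$ and $\theta'$ exceeds the linear interpolation of its endpoint values. Small barriers after alignment have been widely observed [1, 6].

**Result.** If weight matching works robustly for the standard posterior, then a vanishing offset makes it unnecessary.

**Corollary 1.** *Let $p\to\infty$, with $\mu$ supported on $\{\|\theta\|^2\le2p\}$, and fix $c,\eta,\gamma>0$. Suppose that, with probability at least $1-e^{-cp}$, two independent samples from $\mu$ satisfy $\mathrm{Bar}(g\theta,\theta')\le\gamma$ for every $g\in G$ whose score $\langle g\theta,\theta'\rangle$ is within $\eta p$ of the maximum. If*

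$$\log(2|G|)/p\ll\kappa^2\ll1,$$

*then two independent samples from $\mu_{\mathbf F}$ satisfy $\mathrm{Bar}(\theta,\theta')\le\gamma$ with probability tending to one. Moreover, events of $\mu$-probability at most $e^{-cp}$ have vanishing probability under the offset posterior.*

For example, let $G$ be a permutation group, and suppose that all but exponentially little of $\mu$ lies within $\rho\sqrt p$ of one orbit. If the Hessian of the test loss has norm at most $\beta/p$, the hypothesis holds with $\gamma=\beta(4\rho^2+2\eta)/8$.

### 5.2 Positivity from a Linear Field

**Background.** In statistical physics, $\mathbf F$ is a random external field and $\langle\theta,\theta'\rangle$ is the overlap. Matrix-valued $\theta$ describe vector spins, and also attention heads with their rotation symmetries.

**Result.** The first part below answers Panchenko's question. The second allows overlap matrices of growing size.

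**Corollary 2.** *Let $\mu$ be any probability measure on the unit ball, and sample $\theta,\theta'$ as in Theorem 1.*

1. *For every $\epsilon>0$ there is $\kappa_0$, depending only on $\epsilon$, such that $\Pr(\langle\theta,\theta'\rangle\le-\epsilon)\le\epsilon$ for all $\kappa\ge\kappa_0$.*
2. *If $\theta$ is a matrix with $m$ rows and $Q=\theta\theta'^\top$, then $\mathbb E(\|Q\|_*-\operatorname{tr}Q)\to0$ as $\kappa/m\to\infty$, uniformly in $\mu$ and the number of columns.*

Here $\|\cdot\|_*$ is the nuclear norm, so $\|Q\|_*-\operatorname{tr}Q$ vanishes exactly when $Q$ is symmetric positive semidefinite.

## 6 Discussion

Selecting one of $|G|$ labellings takes about $\log|G|$ nats. Our results show that fixed weights exceeding this budget by a growing factor make the selection consistently, even when the posterior has many unrelated modes. For offset networks, essentially all remaining distance between two samples is distance that no permutation could remove.

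Two questions remain. The bound in Theorem 1 decays logarithmically, while the lower bound in Proposition 1 decays polynomially, and we do not know the true rate. It would also be useful to find conditions on a misspecified loss under which masking works as well as an offset.

## Appendix A: Proofs of Theoretical Results

### A.1 Additive approach (Theorem 1)

Conditioning on the ball of radius $R$ commutes with tilting by $\mathbf F$, and $\Delta_G\ge0$. We may therefore assume that $\mu$ is supported on that ball. After rescaling, $\mu$ lives on the unit ball and the field is $h\sim\mathcal N(0,tI)$ with $t=\kappa^2R^2$. Then $\Phi$ is convex and $1$-Lipschitz, and $\nabla\Phi(h)$ is the mean of $\mu_h$. Set

$$H=\log(2|G|),\qquad \ell=\log(t/H),\qquad \varepsilon=8/\sqrt\ell .$$

We will show that $\mathbb E\Delta_G\le18\varepsilon^{1/5}$, which is at most $28\ell^{-1/10}$. Since $\Delta_G\le2$, we may assume $\varepsilon\le1$.

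#### A.1.1 Proof sketch

We split off a part of the field which, given $\theta$, is close to a Gaussian with some mean $b$. Replacing $b$ by $gb$ then barely increases the average of $\Phi$, because the field is isotropic. This forces $\langle(g-I)b,\theta'\rangle\lesssim0$.

To pass from $b$ to $\theta$, we use that $b$ is proportional to $\theta-P\theta$, where $P$ is the operator that resamples $\theta$. The inequality survives applications of $P$, and the sum of the vectors $P^ib$ telescopes. The remainder $P^N\theta$ is almost the same for both samples, so alignment cannot improve it.

#### A.1.2 Splitting the field

**Lemma 1.** *There is $T\in[\sqrt{tH},t]$ with the following property. On a suitable probability space, $h=y+z$, where $y\sim\mathcal N(0,(t-T)I)$ and $z\sim\mathcal N(0,TI)$ are independent, and $\theta,\theta'$ are independent samples from $\mu_h$ given $(y,z)$. With $\Theta_1=\theta$ and $\Theta_2=(\theta,\theta')$, we have for $j=1,2$*

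$$z=b_j+w_j+e_j,\qquad b_j=\mathbb E[z\mid y,\Theta_j],\qquad \mathbb E\|e_j\|\le T\sqrt{6/\ell},$$

*where $w_j\sim\mathcal N(0,TI)$ is independent of $(y,\Theta_j)$. Moreover, $b_1=T(\theta-\mathbb E[\theta'\mid y,\theta])$.*

*Proof.* Let $h=B_t$ for a standard Brownian motion $B$, and sample $\theta,\theta'$ from $\mu_h$ given the path. Conditional on $\Theta_j=(x_1,\dots,x_j)$, the law of $B$ is Wiener measure reweighted by a multiple of $f(B_t)$, where

$$f(h)=\exp\big(\langle h,x_1+\dots+x_j\rangle-j\Phi(h)\big).$$

Note that $\nabla\log f$ is bounded. Let $f_s$ be the convolution of $f$ with $\mathcal N(0,(t-s)I)$, and put $v^j_s=\nabla\log f_s(B_s)$. By Girsanov's theorem,

$$\widetilde B^j_s=B_s-\int_0^sv^j_r\,dr$$

is a Brownian motion for the filtration generated by $B$ and $\Theta_j$. Differentiating under the convolution gives

$$v^j_s=\mathbb E\big[x_1+\dots+x_j-j\nabla\Phi(h)\ \big|\ (B_r)_{r\le s},\Theta_j\big].\tag{1}$$

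Thus $v^j$ is a martingale, and $v^j_s$ is a function of $(B_s,\Theta_j)$. Given $h$, the vector inside (1) is a sum of $j$ independent centered vectors, each with second moment at most one. Hence $\mathbb E\|v^j_s\|^2\le j$.

The function $a(s)=\sum_{j=1}^2\mathbb E\|v^j_{t-s}\|^2$ is therefore nonincreasing, with values in $[0,3]$. Its running average $\bar a(T)=\frac1T\int_0^Ta$ satisfies $\bar a'=(a-\bar a)/T$ almost everywhere, so

$$\int_{\sqrt{tH}}^t\big(\bar a(T)-a(T)\big)\frac{dT}T\le3 .$$

The interval has mass $\ell/2$ under $dT/T$. We can thus choose $T$ in it with $\bar a(T)-a(T)\le6/\ell$. Define

$$y=B_{t-T},\quad b_j=Tv^j_{t-T},\quad w_j=\widetilde B^j_t-\widetilde B^j_{t-T},\quad e_j=\int_{t-T}^t(v^j_s-v^j_{t-T})\,ds .$$

Both $w_j$ and $e_j$ have mean zero given $(y,\Theta_j)$, which identifies $b_j$ as the conditional mean of $z$. By Cauchy–Schwarz and orthogonality of martingale increments,

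$$\mathbb E\|e_j\|^2\le T^2\big(\bar a(T)-a(T)\big)\le 6T^2/\ell.$$

The formula for $b_1$ follows from (1), since $\mathbb E[\theta'\mid B,\theta]=\nabla\Phi(h)$. ∎

#### A.1.3 Propagating the alignment inequality

Write $\xi=(y,\theta)$, $\xi'=(y,\theta')$ and $b=b_1$. For a bounded vector-valued function $x$ of $\xi$, define

$$(Px)(\xi)=\mathbb E[x(\xi')\mid\xi].$$

The variables $\xi,\xi'$ are independent and identically distributed given $(y,z)$. Hence $P$ is self-adjoint on $L^2$, with $0\preceq P\preceq I$. It also commutes with multiplication by constant matrices. Viewing $\theta$ as a function of $\xi$, Lemma 1 says that

$$b=T(I-P)\theta.\tag{2}$$

For a family $x=(x_g)_{g\in G}$ of bounded functions, define the convex functional

$$\mathcal E(x)=\mathbb E\max_g\Phi\big(h+x_g(\xi)\big)-\mathbb E\,\Phi(h).$$

**Lemma 2.** *For every such family:*

- *(a) $\mathbb E\max_g\langle x_g(\xi),\theta'\rangle\le\mathcal E(x)+\varepsilon T$.*
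- *(b) $\mathcal E(Px)\le\mathcal E(x)+\varepsilon T$.*
- *(c) If $x_g=(g-I)b$ for all $g$, or $x_g=(g^\top-I)b$ for all $g$, then $\mathcal E(x)\le\varepsilon T$.*

*Proof.* We use the Gaussian maximal inequality [2, Section 2.5 and Theorem 5.5]. If each $X_g$ is a $1$-Lipschitz function of an $\mathcal N(0,TI)$ vector, then, whatever their dependence,

$$\mathbb E\max_gX_g\le\max_g\mathbb EX_g+\sqrt{2T\log|G|}.\tag{3}$$

Since $H/T\le e^{-\ell/2}\le1/\ell$, we have $\log|G|\le\varepsilon T$. The two errors $\alpha=\sqrt{2T\log|G|}$ and $\delta=T\sqrt{6/\ell}$ also satisfy $2\alpha+2\delta\le\varepsilon T$. Let $\Psi$ be the convolution of $\Phi$ with $\mathcal N(0,TI)$. It is convex, and $\mathbb E\Psi(y)=\mathbb E\Phi(h)$.

(a) Given $(h,\xi)$, the law of $\theta'$ is $\mu_h$. Bounding a maximum below by an average, and then using Jensen's inequality,

$$\max_g\Phi(h+x_g)-\Phi(h)\ge\log\int\frac1{|G|}\sum_ge^{\langle x_g,\theta'\rangle}\mu_h(d\theta')\ge\int\max_g\langle x_g,\theta'\rangle\,\mu_h(d\theta')-\log|G| .$$

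Taking expectations proves (a).

(b) We have

$$\begin{aligned}
\mathbb E\max_g\Phi\big(h+Px_g(\xi)\big)
&\le\mathbb E\max_g\Phi\big(y+b+w_1+Px_g(\xi)\big)+\delta\\
&\le\mathbb E\max_g\Psi\big(y+b+Px_g(\xi)\big)+\alpha+\delta\\
&\le\mathbb E\max_g\Psi\big(y+b_2+x_g(\xi')\big)+\alpha+\delta\\
&\le\mathbb E\max_g\Phi\big(y+b_2+w_2+x_g(\xi')\big)+\alpha+\delta\\
&\le\mathbb E\max_g\Phi\big(h+x_g(\xi')\big)+\alpha+2\delta .
\end{aligned}$$

The first and last lines use Lemma 1 and the Lipschitz bound. The second is (3), conditional on $\xi$. The third is Jensen's inequality, since $\mathbb E[b_2+x_g(\xi')\mid\xi]=b+Px_g(\xi)$. The fourth moves the average over $w_2$, which is independent of $(y,\theta,\theta')$, outside the maximum. Finally, $(h,\xi')$ has the same law as $(h,\xi)$.

(c) Let $\widetilde w\sim\mathcal N(0,TI)$ be independent of everything else, and let $S_g=(I-gg^\top)^{1/2}$. Then $gw_1+S_g\widetilde w$ is $\mathcal N(0,TI)$ given $\xi$, and $gz+S_g\widetilde w$ is $\mathcal N(0,TI)$ given $y$. Therefore

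$$\begin{aligned}
\mathbb E\max_g\Phi\big(h+(g-I)b\big)
&\le\mathbb E\max_g\Psi(y+gb)+\alpha+\delta\\
&\le\mathbb E\max_g\Phi\big(y+g(b+w_1)+S_g\widetilde w\big)+\alpha+\delta\\
&\le\mathbb E\max_g\Phi(y+gz+S_g\widetilde w)+\alpha+2\delta\\
&\le\mathbb E\Psi(y)+2\alpha+2\delta .
\end{aligned}$$

The first line repeats the first two steps of (b). The second moves an average outside the maximum. The third uses $\|ge_1\|\le\|e_1\|$, and the fourth is (3), conditional on $y$. The same argument applies to $g^\top$. ∎

#### A.1.4 Conclusion

Fix an integer $N\ge1$. Put $r=P^N\theta$ and $u=\theta-r$, and let $r',u'$ be the same functions evaluated at $\xi'$. For every $g$,

$$\langle(g-I)\theta,\theta'\rangle=\langle(g-I)u,\theta'\rangle+\langle(g^\top-I)u',r'\rangle+\langle(g-I)(r-r'),\theta'\rangle+\langle(g-I)r',r'\rangle .$$

We bound the expected maximum over $g$ of each term.

*First term.* By (2),

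$$x_g:=\frac1N\sum_{i=0}^{N-1}P^i(g-I)b=\frac TN(g-I)u .$$

Parts (b) and (c) of Lemma 2, together with convexity of $\mathcal E$, give $\mathcal E(x)\le N\varepsilon T$. By part (a),

$$\mathbb E\max_g\langle(g-I)u,\theta'\rangle\le N(N+1)\varepsilon\le2N^2\varepsilon .$$

*Second term.* In the same way, $\widetilde x_g=\frac TN(g^\top-I)u$ satisfies $\mathcal E(\widetilde x)\le N\varepsilon T$. Let $x_*(\xi)$ be the vector among the $\widetilde x_g(\xi)$ with the largest inner product with $r(\xi)$. The family whose members all equal $x_*$ has $\mathcal E\le\mathcal E(\widetilde x)$. Apply (b) to it $N-1$ times, and then apply (a). Since $P$ is self-adjoint,

$$\mathbb E\langle x_*,r\rangle=\mathbb E\langle P^{N-1}x_*(\xi),\theta'\rangle\le2N\varepsilon T .$$

As $\xi'$ has the law of $\xi$, this gives $\mathbb E\max_g\langle(g^\top-I)u',r'\rangle\le2N^2\varepsilon$.

*Third term.* This is at most $2\|r-r'\|$. By the spectral theorem,

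$$\mathbb E\|r-r'\|^2=2\,\mathbb E\langle\theta,P^{2N}(I-P)\theta\rangle\le2\max_{0\le s\le1}s^{2N}(1-s)\le\frac1N .$$

*Fourth term.* This is nonpositive, because $g$ has operator norm at most one.

Adding these bounds gives $\mathbb E\Delta_G\le4N^2\varepsilon+2/\sqrt N$. Taking $N=\lceil\varepsilon^{-2/5}\rceil\le2\varepsilon^{-2/5}$ yields $\mathbb E\Delta_G\le18\varepsilon^{1/5}$. ∎

### A.2 Masking approach (Theorem 2)

Let $\theta\sim\mathcal N(0,I)$ be the network that generated $\mathcal D$. Independently, order the entries of each row at random. Reveal the entries one step at a time, in rounds of $n$ steps that reveal the next entry of each row. Rounds after the $d$th reveal nothing.

Let $\mathcal F_s$ be generated by $\mathcal D$ and the positions and values revealed in the first $s$ steps. Put $m_s=\mathbb E[\theta\mid\mathcal F_s]$ and $q_k=\mathbb E\|m_{nk}\|^2$. Then $q_k$ is nondecreasing and at most $p$.

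The posterior with $n_{\rm fix}=k$ is the law of $\theta$ given $\mathcal F_{nk}$. Draw $\theta'$ from it using fresh randomness. The pair $(\theta,\theta')$ is then distributed as two independent posterior samples. Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 3.** *Let $Z$ be a function of $(\theta,\theta')$ with at most $|G|$ values. For every $a>0$ and integer $J\ge1$,*

$$\big\|\mathbb E[\theta\mid\mathcal F_{nk},\theta',Z]-m_{nk}\big\|_2\le\beta_k:=a\sqrt{2p\lambda/J}+\sqrt p\,e^{-a^2/4}+\sqrt{q_{k+J}-q_k}.$$

*Proof.* For $s\ge nk$, the sample $\theta'$ is independent of $\theta$ given $\mathcal F_s$. Define the orthogonal projection

$$D_s=\mathbb E[\,\cdot\mid\mathcal F_s,\theta',Z]-\mathbb E[\,\cdot\mid\mathcal F_s,\theta'].$$

Let $I_s$ be the mutual information, given $(\mathcal F_s,\theta')$, between $Z$ and the next revealed position and value. By the chain rule, $\sum_{s\ge nk}I_s\le\log|G|\le n\lambda$. One of the next $J$ rounds therefore has total information at most $n\lambda/J$. Let $s_i$ be the time just before that round visits row $i$.

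Let $\bar\theta$ be $\theta$ clipped entrywise to $[-a,a]$. The Gaussian tail gives $\|\theta-\bar\theta\|_2\le\sqrt p\,e^{-a^2/4}$.

Given $(\mathcal F_{s_i},\theta,\theta')$, the next position is uniform among the unrevealed positions of row $i$. Thus $I_{s_i}$ is the expected average, over these positions, of the KL divergence between the conditional laws of the entry with and without $Z$. By Pinsker's inequality, the squared difference between the corresponding clipped means is at most $2a^2$ times that divergence. Revealed positions contribute zero. Hence the $i$th row $\bar\theta_i$ satisfies

$$\|D_{s_i}\bar\theta_i\|_2^2\le2a^2d\,I_{s_i}.$$

Define $X$ and $Y$ row by row through $X_i=D_{s_i}\theta_i$ and $Y_i=(m_{s_i}-m_{nk})_i$. Summing over rows, and using that projections are contractions,

$$\|X\|_2\le a\sqrt{2p\lambda/J}+\sqrt p\,e^{-a^2/4}.$$

The martingale property gives $\|Y\|_2^2\le q_{k+J}-q_k$. The vector in the lemma equals $\mathbb E[X+Y\mid\mathcal F_{nk},\theta',Z]$, so its norm is at most $\|X\|_2+\|Y\|_2$. ∎

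Now let $Z\in G$ maximize $\langle g\theta,\theta'\rangle$, and write $m=m_{nk}$. Then

$$\langle Z\theta,\theta'\rangle=\langle Z(\theta-m),\theta'\rangle+\langle Zm,\theta'-m\rangle+\langle Zm,m\rangle .$$

By Lemma 3 and Cauchy–Schwarz, the first term has expectation at most $\sqrt p\,\beta_k$. So does the second, because $\theta,\theta'$ are exchangeable given $\mathcal F_{nk}$ and the lemma applies with their roles swapped. The third has expectation at most $\mathbb E\|m\|^2=\mathbb E\langle\theta,\theta'\rangle$. Hence $\mathbb E_k\Delta_G\le2\sqrt p\,\beta_k$.

Since $\sum_{k\le K}(q_{k+J}-q_k)\le Jp$, averaging over $k$ gives

$$\frac1K\sum_{k=1}^K\mathbb E_k\Delta_G\le2p\Big(a\sqrt{2\lambda/J}+e^{-a^2/4}+\sqrt{J/K}\Big).$$

Take $J=\lceil\sqrt{\lambda K}\rceil\le2\sqrt{\lambda K}$ and $a=\sqrt{\log(K/\lambda)}\ge1$. The right side is then at most $2p(\lambda/K)^{1/4}(\sqrt2a+1+\sqrt2)\le8pa(\lambda/K)^{1/4}$. ∎

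### A.3 Lower bounds (Proposition 1)

We begin with two facts. First, if $\mu$ is supported on the ball of radius $R$, then

$$\mathbb E\,\mathrm{KL}(\mu_{\mathbf F}\|\mu)=\mathbb E\big[\langle \mathbf F,\nabla\Phi(\mathbf F)\rangle-\Phi(\mathbf F)\big]\le\kappa^2\,\mathbb E\operatorname{tr}\operatorname{Cov}(\mu_{\mathbf F})\le\kappa^2R^2.\tag{4}$$

This uses $\mathbb E\Phi(\mathbf F)\ge\Phi(0)=0$ and Gaussian integration by parts.

Second, let $\tau,\tau'$ be permutations of $d$ objects that are independent and identically distributed given some variable $Y$. Fano's inequality, applied to each $\tau(i)$, bounds the conditional entropy by

$$\mathrm{Ent}(\tau\mid Y)\le d\log2+(\log d)\,\mathbb E\,\#\{i:\tau(i)\ne\tau'(i)\}.$$

Since $\log d!\ge d\log d-d$ and $d\ge32$, it follows that

$$\mathrm{Ent}(\tau\mid Y)\ge\log d!-\tfrac d4\log d\quad\Longrightarrow\quad\mathbb E\,\#\{i:\tau(i)\ne\tau'(i)\}\ge\tfrac d4.\tag{5}$$

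Below, $A$ is a $d\times d$ Hadamard matrix, and $A_\tau$ is the matrix whose $i$th row is row $\tau(i)$ of $A$.

*Part 1.* Let $\mu$ be the law of $A_\tau$ for uniform $\tau$. Orthogonality of the rows gives

$$\Delta_G=p-\langle\theta,\theta'\rangle=d\,\#\{i:\tau(i)\ne\tau'(i)\}.$$

By (4), $\mathrm{Ent}(\tau\mid \mathbf F)\ge\log d!-\kappa^2d^2$. So (5) gives $\mathbb E\Delta_G\ge p/4$ whenever $\kappa^2\le\kappa_0^2:=\log d/(4d)$.

The function $\kappa\mapsto\mathbb E\Phi(\mathbf F)$ is convex, with derivative $\kappa\,\mathbb E\operatorname{tr}\operatorname{Cov}(\mu_{\mathbf F})=\kappa\,\mathbb E\Delta_G$. This derivative is nondecreasing, so $\mathbb E\Delta_G\ge p\kappa_0/(4\kappa)$ for $\kappa\ge\kappa_0$.

*Part 2.* Let $\mathcal D=\Sigma$ be a uniform sign matrix. Let $\theta$ have signs $\Sigma_\tau$, for uniform $\tau$, and independent half-normal magnitudes. Then $\theta\sim\mathcal N(0,I)$, and the data list its sign rows in random order.

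The fixed values reveal at most $dk\log2\le\frac d4\log d$ nats about $\tau$, so (5) applies. The largest absolute inner product between distinct rows of $\Sigma$ has expectation $O(\sqrt{d\log d})$. Hence $\mathbb E\langle\Sigma_\tau,\Sigma_{\tau'}\rangle\le(\frac34+o(1))p$.

The magnitudes are independent of the signs and permutations, and have mean $\sqrt{2/\pi}$. Therefore

$$\mathbb E\langle\theta,\theta'\rangle\le kd+\tfrac2\pi\big(\tfrac34+o(1)\big)p .$$

The $g$ with $g\Sigma_\tau=\Sigma_{\tau'}$ matches all signs, so $\mathbb E\langle g\theta,\theta'\rangle\ge\frac2\pi p$. Subtracting proves the claim.

*Part 3.* Define $\mu$ by drawing $\tau$ uniformly and then drawing the entries independently. Each entry is $\mathcal N(0,1)$ with probability $\frac12$. Otherwise, it is uniform within $\eta$ of the corresponding entry of $A_\tau$. The density of $\mu$ relative to the prior is positive, bounded and $G$-invariant, so it defines a loss $L$.

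Take $\eta$ so small that, with probability $1-o(1)$, no fixed value is within $\eta$ of $\pm1$. Since $\Delta_G\ge0$, it suffices to condition on this event. The fixed values remain independent and centered, with variance at most $2\kappa^2$. Their likelihood does not depend on $\tau$. Thus $\tau,\tau'$ are independent and uniform, and the free entries keep their laws given these permutations.

The squared column means of $A$ sum to one, so $\mathbb E\langle\theta,\theta'\rangle\le2\kappa^2kd+d/4$. Now take the $g$ with $gA_\tau=A_{\tau'}$. At least $d(d-2k)$ positions are free in both $g\theta$ and $\theta'$, and each contributes $\frac14$ in expectation. The other positions have nonnegative expected contributions. The gain is therefore at least

$$d(d-2k)/4-2\kappa^2kd-d/4=\big(\tfrac14-o(1)\big)p.\qquad∎$$

### A.4 Consequences (Corollaries 1 and 2)

*Proof of Corollary 1.* For probability measures $\nu,\nu_0$ and an event $E$, data processing gives

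$$\nu(E)\log\frac1{\nu_0(E)}\le\mathrm{KL}(\nu\|\nu_0)+\log2 .$$

Apply this to $\mu_{\mathbf F}^{\otimes2}$ and $\mu^{\otimes2}$, and average using (4). An event of standard probability at most $e^{-cp}$ then has offset probability at most $(4\kappa^2p+\log2)/(cp)\to0$. This proves the last claim. It also shows that the barrier property in the hypothesis holds for the offset pair with probability tending to one.

By Theorem 1 with $R^2=2p$ and Markov's inequality, $\Delta_G\le\eta p$ with probability tending to one. On these two events, the barrier property applies to $g=I$. ∎

*Proof of Corollary 2.* For part 1, take $G=\{\pm I\}$, so that $\Delta_G=2\max(0,-\langle\theta,\theta'\rangle)$. Apply Theorem 1 with $R=1$ and then Markov's inequality.

For part 2, the maximum of $\langle O\theta,\theta'\rangle=\operatorname{tr}(OQ)$ over orthogonal $m\times m$ matrices $O$ is $\|Q\|_*$. For $0<\eta<1$, these matrices have an $\eta$-net in operator norm of size at most $(3/\eta)^{m^2}$. Let $G$ consist of this net and $I$, acting by left multiplication. Then $\|Q\|_*-\operatorname{tr}Q\le\Delta_G+\eta$. Apply Theorem 1, let $\kappa/m\to\infty$, and then let $\eta\to0$. ∎

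## Appendix B: Limitations

Our results concern exact samples from one posterior. They do not cover finite runs of SGD, or networks trained on different datasets. The rate in Theorem 1 is too slow to give numerical guarantees at practical widths. Theorem 2 averages over $n_{\rm fix}$ and takes fixed weights at the prior scale, whereas the experiments of Lim et al. use much larger ones.

We treat linear transformations of operator norm at most one, which excludes general ReLU rescalings. The examples in Proposition 1 are abstract posteriors and do not come from natural datasets. Finally, optimal alignment alone does not imply a small barrier, which is why Corollary 1 has a hypothesis on the standard posterior.
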